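\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[defn]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\Poi}{\mathrm{Poiss}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tod}{\xrightarrow{\mathcal D}}
\DeclareMathOperator{\Var}{Var}

\title{\textsc{The Poissonian limit of the one-dimensional Quarck model: a distribution-free bound and sharp conditions}}
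\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ independent points on the line with a common atomless law, add a random shift to each, and count the neighbouring pairs whose order is reversed. D'Achille, Levillain, Moyal and Schlather obtained a Poisson limit for this count when the points have a square-integrable density on $[0,1]$ and the shifts are independent of the points, of scale $n^{-2}$, and have a moment of order greater than $3/2$. We prove a total variation bound, with an absolute constant and an optimal exponent, which only requires the point--shift pairs to be i.i.d. For non-constant integrable shifts independent of the points, we deduce a necessary and sufficient condition on the law of the points for the limit to be Poisson at every critical scale. For non-constant independent shifts at scale $n^{-2}$, a square-integrable density and a first moment are necessary and sufficient. For independent shifts and a square-integrable density, the approximation needs no moment and remains valid as long as the mean count is $o(n)$; for densities in $L^3$ we obtain the optimal rate. We also compute the limit for power-law shifts of infinite mean and for position-dependent shifts, under suitable integrability conditions.
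\end{abstract}

\section{Introduction and model definition}

\paragraph{Matching objects between two images.}
A satellite photographs the same indistinguishable objects twice, and each object appears slightly displaced in the second picture. Once the positions are projected onto a line, the natural way to identify the objects is to match them in increasing order. This matching solves the one-dimensional Euclidean Random Assignment Problem (ERAP) for every convex cost, and it is correct exactly when no two neighbours have changed places.

D'Achille, Levillain, Moyal and Schlather \cite{DLMS} studied the number $V_n$ of such exchanges in a model that they attribute to Quarck. In it, $n$ i.i.d.\ points of $[0,1]$ with density $f$ receive i.i.d.\ shifts $\varepsilon_nZ_i$, independent of the points. Their main result \cite[Theorem 2.3]{DLMS} is that, if $f\in L^2$, $\E|Z_1|^k<\infty$ for some $k>3/2$, and $n^2\varepsilon_n\to\alpha>0$, then
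\begin{equation}\label{eq:source}
V_n\tod\Poi(\mathfrak c_\alpha),\qquad \mathfrak c_\alpha=\frac\alpha2\,\E|Z_1-Z_2|\,\|f\|_2^2 .
\end{equation}
We replace \eqref{eq:source} by a non-asymptotic inequality that needs no density, no moment, no particular scale, and no independence between a point and its shift. We then use it to find sharp conditions for a Poisson limit.

\paragraph{Particle tracking and Poisson approximation.}
Particle tracking was treated as an inference problem in \cite{CKKVZ}. For Gaussian points and shifts in fixed dimension $d$, Kunisky and Niles-Weed \cite{KNW} showed that the least-squares matching starts to make errors at scale $n^{-2/d}$ and makes linearly many at scale $n^{-1/d}$. Schwengber and Oliveira \cite{SO} proved that the minimax expected number of errors is of order $n^2\varepsilon^d\wedge n$ when points and centred shifts have bounded continuous densities and the shifts have a $d$-th moment. On the line, for fixed $n$ and Gaussian shifts, Jeong, Dytso and Cardone \cite{JDC} computed the probability of an error to first order in $\varepsilon$. These results do not give the law of the number of errors, and \eqref{eq:source} is the closest earlier result known to us.

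Poisson limits for counts of close pairs go back to Silverman and Brown \cite{SB}, with error bounds by Barbour and Eagleson \cite{BE}. The proof of \eqref{eq:source} in \cite{DLMS} also passes through a count of pairs, namely all inverted pairs. One large shift can invert many pairs while exchanging only one pair of neighbours, so we work with neighbours directly. We use the Stein--Chen method with a size-biased coupling, and the device of controlling a nearly monotone coupling through the variance; both are taken from \cite{BHJ}. Our condition \eqref{eq:N} is a continuous analogue of the condition $\max_jp_j^2=o(\sum_jp_j^2)$ in the birthday problem with unequal probabilities, studied by Camarri and Pitman \cite{CP}.

\paragraph{Model.}
We allow a shift to depend on the point that it moves.

\begin{defn}[Quarck model]
Let $(B_1,Z_1),\dots,(B_n,Z_n)$ be i.i.d.\ pairs of real random variables such that the law $\mu$ of $B_1$ has no atom, and let $\varepsilon>0$. The $B_i$ are the blue points, the $Z_i$ are the shifts, and the $Y_i=B_i+\varepsilon Z_i$ are the red points. Let $B_{(1)}<\dots<B_{(n)}$ be the ordered blue points and $R_i$ the red point attached to $B_{(i)}$. The model has \emph{independent shifts} if $Z_1$ is independent of $B_1$.
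\end{defn}

The model of \cite{DLMS} is the case of independent shifts and a density on $[0,1]$. We write $f$ for the density of $\mu$ when it exists, $(m)_k=m(m-1)\cdots(m-k+1)$, and $\dtv$ for the total variation distance. In limit statements $\varepsilon=\varepsilon_n$, and the law of $(B_1,Z_1)$ is fixed unless we say otherwise.

\section{Poissonian approximation for the error count}\label{sec:main}

\begin{defn}[Error count and swap profile]
The open intervals $(B_{(i)},B_{(i+1)})$, $1\le i<n$, are the \emph{gaps}. The $i$-th gap is a \emph{swap} if $R_i>R_{i+1}$. The \emph{error count} $V_n$ is the number of swaps, and the \emph{swap profile} is
\[\sigma_n(x)=\PP(x\text{ belongs to a swap}),\qquad x\in\R .\]
We set $\lambda_n=\E V_n$, $\delta_n=\dtv(V_n,\Poi(\lambda_n))$, and, with $0/0=0$,
\[a_n=\E\sum_{i=1}^{n-1}\ind_{\{R_i>R_{i+1}\}}\,\sigma_n(B_{(i)}),\qquad \bar\sigma_n=\frac{a_n}{\lambda_n}\le\sup_x\sigma_n(x).\]
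\end{defn}

Thus $\bar\sigma_n$ is the average of the profile at the position of a typical swap. This one number controls the distance to the Poisson law.

\begin{theorem}[Distribution-free bound]\label{thm:main}
In every Quarck model with $n\ge4$,
\[\dtv\big(V_n,\Poi(\lambda_n)\big)\le128\,(1\wedge\lambda_n)\sqrt{\bar\sigma_n}.\]
\end{theorem}

In general the first errors need not appear at scale $n^{-2}$, so we define criticality through the mean.

\begin{defn}
A sequence $(\varepsilon_n)$ is a \emph{critical scale} if $\lambda_n\to c$ for some $c\in(0,\infty)$.
\end{defn}

For non-constant independent shifts there is a critical scale for every $c$ (Section~\ref{sec:gaps}). Put
\[Q(r)=\sup_x\mu([x,x+r]),\qquad K(r)=\PP(0<B_2-B_1<r).\]
The hypothesis that replaces $f\in L^2$ is
\begin{equation}\label{eq:N}
Q(r)^2=o(K(r))\qquad\text{as }r\to0.\tag{N}
\end{equation}
It says that no single short interval carries a positive fraction of the close pairs.

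\begin{theorem}[Laws with a Poissonian limit]\label{thm:class}
Fix $\mu$ and assume independent shifts.
\begin{enumerate}
\item If \eqref{eq:N} holds, then $V_n\tod\Poi(c)$ whenever $\lambda_n\to c<\infty$. The law of the shifts is arbitrary and may depend on $n$.
\item If \eqref{eq:N} fails, then for every non-constant integrable law of the shifts there is a critical scale at which $V_n$ does not converge to a Poisson law.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:N} holds for all densities in $L^2$, and also for the arcsine law and the Cantor measure (Remark~\ref{rem:examples}).

We next return to the scale $n^{-2}$. Let $\rho_x$ be the law of $Z_1$ given $B_1=x$, and define
\[\Delta(x)=\iint|z-z'|\,\rho_x(\dd z)\rho_x(\dd z'),\qquad M(x)=1+\sup_{r>0}\frac{\mu((x-r,x+r))}{r}.\]

\begin{theorem}[The scale $n^{-2}$]\label{thm:critical}
Let $n^2\varepsilon_n\to\alpha\in(0,\infty)$.
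\begin{enumerate}
\item If $f\in L^2$ and $\E[|Z_1|M(B_1)]<\infty$, then, whether or not the shifts are independent,
\[V_n\tod\Poi\Big(\frac\alpha2\int f(x)^2\Delta(x)\dd x\Big).\]
\item Assume non-constant independent shifts. If $\mu$ has a density in $L^2$ and $\E|Z_1|<\infty$, then \eqref{eq:source} holds. In every other case $V_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Other scales and heavy tails]\label{thm:range}
Fix a density $f$ and assume independent shifts.
\begin{enumerate}
\item If $f\in L^2$, then $\delta_n\to0$ whenever $\lambda_n=o(n)$. The law of the shifts is arbitrary and may depend on $n$. If that law is fixed, $n\varepsilon_n\to0$ implies $\lambda_n=o(n)$.
\item If $f\in L^3$, there is $C_f<\infty$ such that $\delta_n\le C_f(\lambda_n\wedge\lambda_n^2)/n$ for all $n\ge4$, all $\varepsilon$ and all laws of the shifts.
\item Suppose that $\PP(Z_1-Z_2>u)\sim\gamma u^{-\beta}$ as $u\to\infty$, with $\gamma>0$ and $0<\beta<1$. If $f\in L^{1+\beta}$ and $n^{1+1/\beta}\varepsilon_n\to\alpha\in(0,\infty)$, then
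\[V_n\tod\Poi\Big(\gamma\,\alpha^\beta\,\Gamma(1-\beta)\int f(x)^{1+\beta}\dd x\Big).\]
\end{enumerate}
\end{theorem}

The last two statements of this section show in what sense the bounds cannot be improved.

\begin{prop}[Optimality of the rates]\label{prop:sharp}
Let $\mu$ be uniform on $[0,1]$, with independent Bernoulli$(p)$ shifts.
\begin{enumerate}
\item If $\varepsilon=1$, then $\lambda_n=(n-1)p(1-p)$ and $\delta_n\ge(\lambda_n\wedge\lambda_n^2)/(16n)$. Hence the range in Theorem~\ref{thm:range}(a) and the rate in Theorem~\ref{thm:range}(b) are optimal.
\item If $p=1/2$ and $\varepsilon_n=\alpha n^{-2}$, then $\sup_x\sigma_n(x)\le\alpha^2n^{-2}$ and $\liminf n\delta_n>0$. Hence no larger power of $\bar\sigma_n$ is possible in Theorem~\ref{thm:main}.
\end{enumerate}
\end{prop}

\begin{prop}[Necessity of a vanishing profile]\label{prop:windows}
Assume independent shifts, and let both $\mu$ and the law of the shifts depend on $n$. For an interval $J$, let $V_n(J)$ count the swaps with both ends in $J$. Then
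\[\sup_J\dtv\big(V_n(J),\Poi(\E V_n(J))\big)\to0\quad\Longleftrightarrow\quad\sup_x\sigma_n(x)\to0 .\]
\end{prop}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proofmain}, the other theorems in Sections~\ref{sec:critical} and~\ref{sec:range}, and the propositions in Section~\ref{sec:sharp}. Section~\ref{sec:appli} applies Theorem~\ref{thm:critical} to shifts produced by terrain.

\section{Preliminary results}\label{sec:prelim}

In this section and the next, $\varepsilon$ and the law $\nu$ of $X_i=(B_i,Y_i)$ are fixed. Quantities with an index $m\ne n$ refer to a sample of size $m$ from the same $\nu$.

\subsection{On the monotonicity of the error count}

Two points $w=(b,y)$ and $w'=(b',y')$ form an \emph{inversion} if $b<b'$ and $y>y'$. Its \emph{span} is the open interval $(b,b')$. For a finite set $\X\subset\R^2$ with distinct first coordinates, let $V(\X)$ be its number of swaps.

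\begin{lem}\label{lem:packing}
$V(\X)$ is the largest number of inversions of $\X$ with pairwise disjoint spans. Moreover, $\lambda_m$ is non-decreasing in $m$, and $\Var V_n\le4\lambda_n$.
\end{lem}

\begin{proof}
The swaps are disjoint spans of inversions. Conversely, the span of any inversion contains a swap, because the second coordinate must decrease at some step between its two ends. This proves the first claim. It follows that $V$ cannot decrease when a point is added, which proves the second.

Let $V^{(i)}$ be the error count after deleting $X_i$, and let $N_i\le2$ be the number of swaps with endpoint $X_i$. The other swaps survive the deletion, so $0\le V_n-V^{(i)}\le N_i$. Since $\sum_iN_i=2V_n$, the Efron--Stein inequality \cite[Section 3.1]{BLM} gives $\Var V_n\le\sum_i\E(V_n-V^{(i)})^2\le4\lambda_n$.
\end{proof}

\subsection{On the moments of the error count}

Let $\chi(w,w')$ be the indicator that $(w,w')$ is an inversion and let $\ell(w,w')=\mu((b,b'))$. For $m\ge2$ put
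\[k_m=\chi\,(1-\ell)^{m-2},\qquad \Lambda_m(\dd w,\dd w')=(m)_2\,k_m(w,w')\,\nu(\dd w)\nu(\dd w').\]
An inversion is a swap when the other $m-2$ blue points avoid its span. So $\Lambda_m$ is the intensity measure of the swaps, its mass is $\lambda_m$, and $\sigma_m(x)=\Lambda_m\{b<x<b'\}$. Consequently
\begin{equation}\label{eq:a}
a_m=(m)_2^2\int k_m(w_1,w_3)\,k_m(w_2,w_4)\,\ind_{\{b_1<b_2<b_3\}}\dd\nu^{\otimes4}.
\end{equation}
Two open intervals with distinct left ends meet exactly when one contains the left end of the other. As $\mu$ has no atom,
\begin{equation}\label{eq:overlap}
2a_m=\Lambda_m\otimes\Lambda_m\{\text{the two spans meet}\}\ \ge\ \sup_x\sigma_m(x)^2 .
\end{equation}
We abbreviate $\chi_{ij}=\chi(w_i,w_j)$ and $\ell_{ij}=\ell(w_i,w_j)$. The expected number of indices $i$ with $R_i>R_{i+1}>R_{i+2}$ is
\begin{equation}\label{eq:d}
d_m=(m)_3\int\chi_{12}\chi_{23}\,(1-\ell_{13})^{m-3}\dd\nu^{\otimes3}.
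\end{equation}

\begin{lem}\label{lem:moments}
For $n\ge4$,
\begin{equation}\label{eq:second}
2d_n-\lambda_n^2\ \le\ \E(V_n)_2-\lambda_n^2\ \le\ 2d_n-2a_{n-2}+\frac{20\lambda_n^2}{n}.
\end{equation}
Moreover $\E V_n^3\le C(1+\lambda_n^3)$ for an absolute constant $C$.
\end{lem}

\begin{proof}
The factorial moment $\E(V_n)_2$ counts ordered pairs of distinct swaps. Pairs with a common endpoint contribute $2d_n$, which gives the lower bound. Using $1-u-v\le(1-u)(1-v)$ and \eqref{eq:overlap}, the remaining pairs contribute
\[(n)_4\int\chi_{12}\chi_{34}\,\ind_{\{\text{disjoint spans}\}}(1-\ell_{12}-\ell_{34})^{n-4}\dd\nu^{\otimes4}\le\frac{n(n-1)}{(n-2)(n-3)}\big(\lambda_{n-2}^2-2a_{n-2}\big).\]
The fraction lies between $1$ and $1+20/n$, and $\lambda_{n-2}\le\lambda_n$. This proves \eqref{eq:second}.

For the third moment we may assume $n\ge6$. There are at least $(V_n-6)_+^3$ ordered triples of swaps with six distinct endpoints. By the same product bound, their expected number is at most $(n)_6\big(\lambda_{n-4}/(n-4)_2\big)^3\le C\lambda_n^3$.
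\end{proof}

\subsection{On consecutive and overlapping swaps}

The next proposition is the reason why no assumption on $\nu$ is needed. Two consecutive swaps force a third inversion, and so form a triangle. We bound these triangles by a weighted form of the Cauchy--Schwarz argument that bounds the triangles of a graph by its edges (see \cite{Fin}).

\begin{prop}\label{prop:triangle}
For $n\ge4$ we have $d_n\le6\sqrt{\lambda_na_n}$ and $\lambda_n^2/n\le4\sqrt{\lambda_na_n}$.
\end{prop}

\begin{proof}
If $\chi_{12}\chi_{23}=1$, then $\chi_{13}=1$ and $\ell_{13}=\ell_{12}+\ell_{23}$. In particular $\ell_{12}\le1/2$ or $\ell_{23}\le1/2$. Let $d'$ be the part of $d_n$ in \eqref{eq:d} where $\ell_{23}\le1/2$. On that set,
\[(1-\ell_{13})^{2n-6}\le(1-\ell_{13})^{n-2}(1-\ell_{12})^{n-4}(1-\ell_{23})^{n-4}\le4\,k_{n-2}(w_1,w_2)\,k_n(w_1,w_3)\,k_n(w_2,w_3).\]
Therefore $d'\le2(n)_3\int\sqrt{k_{n-2}}\;\Phi\dd\nu^{\otimes2}$, where
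\[\Phi(w_1,w_2)=\int\ind_{\{b_1<b_2<b_3\}}\sqrt{k_n(w_1,w_3)\,k_n(w_2,w_3)}\;\nu(\dd w_3).\]
By the Cauchy--Schwarz inequality,
\[\Phi(w_1,w_2)^2\le\int\ind_{\{b_1<b_2<b_3\}}k_n(w_1,w_3)\,\nu(\dd w_3)\int k_n(w_2,w_4)\,\nu(\dd w_4),\]
so $\int\Phi^2\dd\nu^{\otimes2}\le a_n/(n)_2^2$ by \eqref{eq:a}. A second use of Cauchy--Schwarz gives
\[d'\le2(n)_3\sqrt{\frac{\lambda_{n-2}}{(n-2)_2}\cdot\frac{a_n}{(n)_2^2}}\le2\sqrt{\frac{n-2}{n-3}}\sqrt{\lambda_na_n}\le3\sqrt{\lambda_na_n}.\]
The reflection $w\mapsto-w$ exchanges the two cases. It preserves $\lambda_n$, and it preserves $a_n$ by \eqref{eq:overlap}. The first inequality follows.

For the second, assume $\lambda_n>0$ and let $h=\lambda_n/(2n^2)$. Let $F$ be the distribution function of $\mu$. Since $F(B_1)$ is uniform, $\Lambda_n\{\ell\le h\}\le n^2h=\lambda_n/2$. For each integer $1\le j<1/h$ choose $x_j$ with $F(x_j)=jh$. Every span with $\ell>h$ contains some $x_j$. Let $m_j$ be the $\Lambda_n$-mass of the spans for which $x_j$ is the first such point, so that $\sum_jm_j\ge\lambda_n/2$. Two spans with the same $j$ meet. Hence
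\[2a_n\ge\sum_jm_j^2\ge h\Big(\sum_jm_j\Big)^2\ge\frac{\lambda_n^3}{8n^2},\]
which is the claim.
\end{proof}

\subsection{On the short gaps between blue points}\label{sec:gaps}

Let $S_n(r)$ be the expected number of gaps shorter than $r$. For independent shifts,
\begin{equation}\label{eq:mix}
\lambda_n=\E S_n(W),\qquad W=\varepsilon(Z_1-Z_2)_+ .
\end{equation}
The function $S_n$ is continuous and increases from $0$ to $n-1$. So $\lambda_n$ increases continuously with $\varepsilon$ from $0$ to $(n-1)\PP(Z_1>Z_2)$. If the shifts are not constant, it takes any prescribed value $c>0$ once $n$ is large.

Put $p_j(r)=\mu([jr,(j+1)r))$ and $H(r)=\sum_{j\in\mathbb Z}p_j(r)^2$.

\begin{lem}\label{lem:gaps}
There is $c_\mu>0$ such that, for all $n\ge2$, $r>0$ and $u\ge0$:
\begin{enumerate}
\item $H(r)\le2K(r)$ and $K(ur)\le(u+2)H(r)$;
\item $S_n(r)\ge\frac16\sum_j\big(np_j(r)\wedge n^2p_j(r)^2\big)$;
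\item $S_n(r)\ge c_\mu\,n\,(1\wedge nr)$;
\item if $Q(r)\le1/4$, then $S_n(r)\ge\frac1{64}K(r)\big(n^2\wedge Q(r)^{-2}\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Two points in the same cell $[jr,(j+1)r)$ are at distance less than $r$, which gives the first bound. For the second, $K(ur)\le\sum_{i=0}^{\lceil u\rceil}\sum_jp_jp_{j+i}$, and each inner sum is at most $H(r)$.

(b) A cell of length at most $r$ that contains $N$ blue points contains $(N-1)_+$ gaps shorter than $r$. If the cell has mass $p$, the mean of this number is $\phi(p)=np-1+(1-p)^n$. For $p\le1/n$ we have $\phi(p)\ge\binom n2p^2-\binom n3p^3\ge n^2p^2/6$. Since $\phi$ is convex and $\phi(0)=0$, we also get $\phi(p)\ge np\,\phi(1/n)\ge np/6$ for $p\ge1/n$.

(c) By monotonicity it suffices to treat $r\le1/n$. Choose a unit interval of mass $\kappa>0$ and cut it into $m=\lceil1/r\rceil\in[n,2/r]$ equal cells. By convexity, $S_n(r)\ge m\phi(\kappa/m)\ge\kappa^2n^2r/12$.

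(d) Adding a point never reduces the number of gaps shorter than $r$. With $m=n\wedge\lfloor1/(2Q(r))\rfloor\ge2$, this gives
\[S_n(r)\ge S_m(r)\ge(m)_2K(r)(1-Q(r))^{m-2}\ge m^2K(r)/4 .\]
Finally $m\ge\frac14\big(n\wedge Q(r)^{-1}\big)$.
\end{proof}

\begin{lem}\label{lem:L2}
If $\mu$ has a density in $L^2$, then $Q(r)^2=o(r)$ as $r\to0$. Otherwise $H(r)/r\to\infty$.
\end{lem}

\begin{proof}
In the first case, $\mu([x,x+r])^2\le r\int_x^{x+r}f^2$, and the integral tends to $0$ uniformly in $x$. For the second, $H(r)/r$ is the squared $L^2$-norm of the histogram $r^{-1}\sum_jp_j(r)\ind_{[jr,(j+1)r)}$. As measures, these histograms converge weakly to $\mu$. If their norms were bounded along a sequence $r\to0$, a weak limit point in $L^2$ would be a density of $\mu$.
\end{proof}

\begin{remark}\label{rem:examples}
Lemma~\ref{lem:gaps}(c) with $n=2$ gives $K(r)\ge2c_\mu r$ for $r\le1/2$. Together with Lemmas~\ref{lem:gaps}(a) and~\ref{lem:L2}, this shows that \eqref{eq:N} holds whenever $Q(r)=O(\sqrt r)$. That covers all densities in $L^2$, the arcsine law and the middle-thirds Cantor measure. The density $(1-s)x^{-s}$ on $(0,1)$, with $0\le s<1$, satisfies \eqref{eq:N} if and only if $s\le1/2$. Indeed $Q(r)=r^{1-s}$ for $r\le1$, and $H(r)=O(r^{2-2s})$ when $s>1/2$.
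\end{remark}

We shall also use the Hardy--Littlewood maximal theorem \cite[Chapter I, Theorem 1]{St}, by which $\|M-1\|_p\le C_p\|f\|_p$ for $p>1$. With H\"older's inequality it gives, for $s>0$,
\begin{equation}\label{eq:HL}
f\in L^{1+s}\quad\Longrightarrow\quad\int M^s\dd\mu<\infty .
\end{equation}

\section{Coupling: Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We first prove a finer estimate, which is used again in Section~\ref{sec:range}.

\begin{prop}\label{prop:stein}
In every Quarck model with $n\ge4$ and $\lambda_n>0$,
\[\delta_n\le(1\wedge\lambda_n^{-1})\Big(2d_n+4a_n+\frac{28\lambda_n^2}{n}\Big).\]
\end{prop}

\begin{proof}
Fix an inversion $(w,w')$ whose span $I$ satisfies $\mu(I)<1$. We modify the sample $X_1,\dots,X_n$ in two steps. First replace $X_{n-1},X_n$ by $w,w'$. Then replace each $X_i$ with $i\le n-2$ and $B_i\in I$ by an independent point of law $\nu(\,\cdot\mid b\notin I)$. Let $V^*=V^*_{w,w'}$ be the error count of the new sample. Its first $n-2$ points are i.i.d.\ with law $\nu(\,\cdot\mid b\notin I)$, which is their law given that $w,w'$ form a swap. By exchangeability, for every function $g$,
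\begin{equation}\label{eq:sizebias}
\E[V_n\,g(V_n)]=\int\E g(V^*)\dd\Lambda_n .
\end{equation}

For $A\subset\{0,1,\dots\}$, the Stein equation $\lambda_ng(j+1)-jg(j)=\ind_A(j)-\Poi(\lambda_n)(A)$ has a solution with $|g(j+1)-g(j)|\le1\wedge\lambda_n^{-1}$ for $j\ge1$ \cite[Lemma 1.1.1]{BHJ}. Evaluating it at $V_n$ and using \eqref{eq:sizebias}, we obtain
\begin{equation}\label{eq:stein}
\delta_n\le(1\wedge\lambda_n^{-1})\int\E|V^*-1-V_n|\dd\Lambda_n .
\end{equation}

Let $T$ be the number of swaps of the original sample that meet $I$, or have $X_{n-1}$ or $X_n$ as an endpoint. Every other swap has both ends outside the open interval $I$, so both of its points are kept. These swaps and $I$ are disjoint spans of inversions of the new sample. Lemma~\ref{lem:packing} gives $V^*\ge V_n-T+1$, and hence
\[|V^*-1-V_n|\le(V^*-1-V_n)+2T .\]
By \eqref{eq:sizebias} with $g(j)=j-1$, and then \eqref{eq:second},
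\[\int\E[V^*-1-V_n]\dd\Lambda_n=\E(V_n)_2-\lambda_n^2\le2d_n+\frac{20\lambda_n^2}n .\]
A given point is an endpoint of $2\lambda_n/n$ swaps on average. With \eqref{eq:overlap}, this yields
\[\int\E T\dd\Lambda_n\le2a_n+\frac{4\lambda_n^2}{n}.\]
Inserting the last three displays in \eqref{eq:stein} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\lambda_n=0$ is trivial. Otherwise, since $a_n\le\lambda_n$, Propositions~\ref{prop:triangle} and~\ref{prop:stein} give
\[\delta_n\le(12+4+112)(1\wedge\lambda_n^{-1})\sqrt{\lambda_na_n}=128\,(1\wedge\lambda_n)\sqrt{\bar\sigma_n}.\qedhere\]
\end{proof}

\section{Critical scales: Proofs of Theorems \ref{thm:class} and \ref{thm:critical}}\label{sec:critical}

\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
Let $P_n(r,x)$ be the probability that $x$ lies in a gap shorter than $r$. This event requires a blue point in each of $(x-r,x)$ and $(x,x+r)$, so $P_n(r,x)\le1\wedge n^2Q(r)^2$.

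Fix $\eta>0$. By \eqref{eq:N} there is $r_0>0$ such that $Q(r)\le1/4$ and $64Q(r)^2\le\eta K(r)$ for $r\le r_0$. For such $r$, Lemma~\ref{lem:gaps}(d) gives
\[P_n(r,x)\le\eta\,S_n(r).\]
For large $n$ this also holds for all $r>r_0$, because $S_n(r)\ge S_n(r_0)\to\infty$ by Lemma~\ref{lem:gaps}(c). Now take $r=W$ and average. By \eqref{eq:mix}, $\sup_x\sigma_n(x)\le\eta\lambda_n$ for all $n$ beyond a threshold that depends only on $\mu$ and $\eta$. If $\lambda_n\to c<\infty$, it follows that $\sup_x\sigma_n(x)\to0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
The idea is to compare two sample sizes at the same $\varepsilon$. A Poisson limit for the larger sample forces consecutive swaps to be frequent, and these make the variance of the smaller sample too large.

Since \eqref{eq:N} fails, there are $r_k\to0$ with $K(r_k)=O(Q_k^2)$, where $Q_k=Q(r_k)\to0$. Choose $s>0$ with $p=\PP(Z_1-Z_2\ge s)>0$. For $t\in(0,1]$, consider the model with
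\[\varepsilon=r_k/s,\qquad n=n_k(t)=\lfloor t/Q_k\rfloor .\]
By Lemma~\ref{lem:gaps}(a) and the integrability of the shifts,
\begin{equation}\label{eq:upper}
\lambda_n\le n^2\,\E K(W)\le2n^2\Big(2+\frac{\E(Z_1-Z_2)_+}{s}\Big)K(r_k)\le Lt^2,
\end{equation}
with $L$ independent of $k$ and $t$.

Let $J_k$ be an interval of length $r_k$ and mass $Q_k$, and let $x_k$ cut it into two parts of equal mass. Suppose that each part contains exactly one blue point, and that the left shift exceeds the right shift by at least $s$. Then $x_k$ almost surely lies in a swap. So for $m\in\{n,n-2\}$,
\begin{equation}\label{eq:lower}
\sigma_m(x_k)\ge(m)_2\,p\,(Q_k/2)^2(1-Q_k)^{m-2}\xrightarrow[k\to\infty]{}\frac{p\,t^2e^{-t}}4 .
\end{equation}
In particular $\lambda_n\ge\sigma_n(x_k)$ stays away from $0$.

Assume, for a contradiction, that $V_n$ has a Poisson limit at every critical scale. We claim that for each fixed $t$,
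\begin{equation}\label{eq:equi}
\E(V_n)_2-\lambda_n^2\to0\qquad(n=n_k(t),\ k\to\infty).
\end{equation}
Any subsequence has a further subsequence along which $n_k(t)$ is strictly increasing and $\lambda_n$ tends to some $c\in(0,\infty)$. By the remark following \eqref{eq:mix}, the remaining values of $\varepsilon_n$ can be chosen so as to obtain a critical scale. At this scale $V_n$ has a Poisson limit, and its third moment is bounded by Lemma~\ref{lem:moments}. The first two moments therefore converge, which proves \eqref{eq:equi}.

Take $t=1$. By \eqref{eq:overlap} and \eqref{eq:lower}, $a_{n-2}$ stays away from $0$. The upper bound in \eqref{eq:second}, together with \eqref{eq:upper} and \eqref{eq:equi}, then shows that $D=\liminf_kd_{n_k(1)}>0$. By \eqref{eq:d}, $d_m/(m)_3$ is non-increasing in $m$ at fixed $\varepsilon$. Hence $\liminf_kd_{n_k(t)}\ge Dt^3$ for every $t\le1$. The lower bound in \eqref{eq:second} and \eqref{eq:upper} now give
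\[\liminf_k\big(\E(V_n)_2-\lambda_n^2\big)\ge2Dt^3-L^2t^4 .\]
This is positive for small $t$, contradicting \eqref{eq:equi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(a)]
The stated parameter is finite, because $f\le M$ almost everywhere and $\Delta(x)\le2\int|z|\rho_x(\dd z)$. By Theorem~\ref{thm:main}, it suffices to show that $\lambda_n$ converges to it and that $\sup_x\sigma_n(x)\to0$. Fix $A>0$. Call a swap \emph{tame} if both of its shifts lie in $[-A,A]$.

In any swap, the distance between the two blue points is less than $2\varepsilon_n$ times the larger absolute shift. Labelling by $1$ the point with that shift, we see that the expected number of swaps that are not tame is at most
\begin{equation}\label{eq:wild}
n^2\,\PP\big(|Z_1|>A,\ |B_2-B_1|<2\varepsilon_n|Z_1|\big)\le2n^2\varepsilon_n\,\E\big[|Z_1|M(B_1)\ind_{\{|Z_1|>A\}}\big].
\end{equation}
This tends to $0$ as $A\to\infty$, uniformly in $n$.

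A tame swap is shorter than $2A\varepsilon_n$, and $Q(2A\varepsilon_n)=o(1/n)$ by Lemma~\ref{lem:L2}. So tame swaps contribute at most $n^2Q(2A\varepsilon_n)^2=o(1)$ to $\sigma_n(x)$. With \eqref{eq:wild}, this gives $\sup_x\sigma_n(x)\to0$.

For the same reason, $(1-\ell)^{n-2}\to1$ uniformly over spans shorter than $2A\varepsilon_n$. The expected number of tame swaps is thus $(\alpha+o(1))\,I_n$, where
\[I_n=\varepsilon_n^{-1}\,\PP\big(0<B_2-B_1<\varepsilon_n(Z_1-Z_2),\ |Z_1|\le A,\ |Z_2|\le A\big).\]
Partition $[-A,A]$ into finitely many intervals $E_i$ of length at most $\eta$. Choose $z_i\in E_i$ and set $f_i(x)=f(x)\rho_x(E_i)$, so that $f_i\in L^2$. Then $I_n$ lies between the two sums
\[\sum_{i,j}\int_0^{(z_i-z_j\pm2\eta)_+}\!\!\int f_i(x)f_j(x+\varepsilon_nu)\dd x\dd u .\]
Translation is continuous in $L^2$, so these sums converge to $\sum_{i,j}(z_i-z_j\pm2\eta)_+\int f_if_j$. Both limits are within $4\eta\|f\|_2^2$ of
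\[I=\int f(x)^2\iint_{[-A,A]^2}(z-z')_+\,\rho_x(\dd z)\rho_x(\dd z')\dd x .\]
Hence $I_n\to I$. As $A\to\infty$, $I$ increases to $\frac12\int f^2\Delta$. Together with \eqref{eq:wild}, this identifies the limit of $\lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}(b)]
If $f\in L^2$ and $\E|Z_1|<\infty$, then $\E[|Z_1|M(B_1)]<\infty$ by independence and \eqref{eq:HL}. Part (a) then gives \eqref{eq:source}. In the other cases it suffices to prove $\lambda_n\to\infty$, since $\Var V_n\le4\lambda_n$.

If $\E|Z_1|=\infty$, then $\E(Z_1-Z_2)_+=\infty$. By \eqref{eq:mix}, Lemma~\ref{lem:gaps}(c) and Fatou's lemma,
\[\lambda_n\ge c_\mu\,\E\big[n\wedge n^2\varepsilon_n(Z_1-Z_2)_+\big]\to\infty .\]

If $\mu$ has no density in $L^2$, choose $s>0$ with $p=\PP(Z_1-Z_2\ge s)>0$, and put $u_j=np_j(s\varepsilon_n)$. By Lemma~\ref{lem:L2}, $U_n=\sum_ju_j^2\to\infty$. Each $u_j$ is at most $\sqrt{U_n}$, so $u_j\wedge u_j^2\ge u_j^2/\sqrt{U_n}$ once $U_n\ge1$. Lemma~\ref{lem:gaps}(b) gives $\lambda_n\ge pS_n(s\varepsilon_n)\ge p\sqrt{U_n}/6\to\infty$.
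\end{proof}

\section{Other scales: Proof of Theorem \ref{thm:range}}\label{sec:range}

Let $G_x$ be the distance from $x$ to the nearest point on its right among $n-1$ independent blue points, with $G_x=\infty$ if there is none. Define $G_x^-$ in the same way on the left, with the same $n-1$ points. Take both independent of the shifts. Put $\theta_n(x)=\PP(G_x<W)$ and $\psi_n=\E[1\wedge nW]$. Conditioning on the left end of a swap gives
\begin{equation}\label{eq:theta}
\lambda_n=n\int\theta_n\dd\mu,\qquad a_n=n\int\theta_n\sigma_n\dd\mu .
\end{equation}
The probability that $(x,x+r)$ contains a blue point is at most $1\wedge nrM(x)\le M(x)(1\wedge nr)$. Taking $r=W$, and using Lemma~\ref{lem:gaps}(c) for the last inequality, we find
\begin{equation}\label{eq:psi}
\theta_n\le M\psi_n,\qquad\sigma_n\le1\wedge M\psi_n,\qquad\lambda_n\ge c_\mu n\psi_n .
\end{equation}
We may assume $\lambda_n>0$ throughout.

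\begin{proof}[Proof of (a)]
By \eqref{eq:theta} and \eqref{eq:psi},
\[\bar\sigma_n\le c_\mu^{-1}\int M\,(1\wedge M\psi_n)\dd\mu .\]
If $\lambda_n=o(n)$, then $\psi_n\to0$. Since $M\in L^1(\mu)$ by \eqref{eq:HL}, dominated convergence gives $\bar\sigma_n\to0$, and Theorem~\ref{thm:main} applies. For a fixed law of the shifts, $n\varepsilon_n\to0$ implies $\psi_n\to0$, and then $\lambda_n\le n\psi_n\int M\dd\mu=o(n)$.
\end{proof}

\begin{proof}[Proof of (b)]
Here $C=\int M^2\dd\mu<\infty$, and $a_n\le Cn\psi_n^2$ by \eqref{eq:theta} and \eqref{eq:psi}. It remains to bound $d_n$.

Let $g(u)=1\wedge nu_+$. By union bounds, $\PP(G_x^-<r,\,G_x<r')$ is at most each of $1$, $nrM(x)$, $nr'M(x)$ and $n^2rr'M(x)^2$. It is therefore at most $M(x)^2g(r)g(r')$. Let $\xi_i$ be $\varepsilon Z_i$ minus a fixed median of $\varepsilon Z_1$. Conditioning on the middle point of two consecutive swaps gives
\[d_n\le Cn\,\E\big[g(\xi_1-\xi_2)\,g(\xi_2-\xi_3)\big].\]
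If $\xi_2\ge0$, the first factor is at most $g(\xi_1)$. If $\xi_2<0$, the second factor is at most $g(-\xi_3)$. By independence, the expectation is thus at most $\psi_n\big(\E g(\xi_1)+\E g(-\xi_1)\big)$. Moreover,
\[\psi_n=\E g(\xi_1-\xi_2)\ge\PP(\xi_2\le0)\,\E g(\xi_1)\ge\tfrac12\E g(\xi_1),\]
and likewise $\psi_n\ge\frac12\E g(-\xi_1)$. Hence $d_n\le4Cn\psi_n^2$. Since $n\psi_n^2\le c_\mu^{-2}\lambda_n^2/n$, Proposition~\ref{prop:stein} gives the result.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\varphi(u)=\PP(Z_1-Z_2>u)$ and $h_n(v)=n\,\varphi\big(v/(n\varepsilon_n)\big)$, so that $n\theta_n(x)=\E h_n(nG_x)$. The assumptions give $h_n(v)\le Cv^{-\beta}$ for all $n$ and $v>0$. They also give $h_n(v)\to\gamma\alpha^\beta v^{-\beta}$, locally uniformly on $(0,\infty)$.

By the Lebesgue differentiation theorem, for $\mu$-almost every $x$ the variable $nG_x$ converges in law to an exponential variable of rate $f(x)>0$. From $\PP(nG_x<v)\le vM(x)$ we get
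\[\E(nG_x)^{-s}\le\frac{M(x)^s}{1-s},\qquad0<s<1 .\]
Taking $s\in(\beta,1)$ shows that $h_n(nG_x)$ is uniformly integrable wherever $M(x)<\infty$. Therefore
\[n\theta_n(x)\to\gamma\alpha^\beta\,\Gamma(1-\beta)f(x)^\beta\qquad\text{for $\mu$-almost every }x.\]
Taking $s=\beta$ gives $n\theta_n\le C'M^\beta$, which is $\mu$-integrable by \eqref{eq:HL}. By \eqref{eq:theta} and dominated convergence, $\lambda_n$ tends to the stated parameter.

Finally $n\varepsilon_n\to0$, so $\sigma_n\to0$ almost everywhere by \eqref{eq:psi}. The same domination gives $a_n\to0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Optimality: Proofs of Propositions \ref{prop:sharp} and \ref{prop:windows}}\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
A gap is a swap exactly when it is shorter than $\varepsilon$ and its shifts are $(1,0)$. In particular, adjacent gaps cannot both be swaps. Let $q_k$ be the probability that $k$ prescribed gaps are all shorter than $\varepsilon$. It does not depend on the choice of gaps, since uniform spacings are exchangeable. There are $\binom{n-k}k$ ways to choose $k$ pairwise non-adjacent gaps, so
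\begin{equation}\label{eq:binom}
\E\binom{V_n}k=\binom{n-k}k\big(p(1-p)\big)^kq_k\qquad(k\le n/2),
\end{equation}
and the left side vanishes for $k>n/2$.

(a) Here $q_k=1$. The classical factorization of the Chebyshev polynomials of the second kind gives
\[\E(1+t)^{V_n}=\sum_{k\le n/2}\binom{n-k}k\big(p(1-p)t\big)^k=\prod_{j=1}^{\lfloor n/2\rfloor}(1+v_jt),\qquad v_j=4p(1-p)\cos^2\frac{j\pi}{n+1}.\]
Thus $V_n$ has the law of a sum of independent Bernoulli$(v_j)$ variables. For such a sum, Barbour and Hall \cite{BH} proved that $\delta_n\ge\frac1{32}(1\wedge\lambda_n^{-1})\sum_jv_j^2$. By Cauchy--Schwarz, $\sum_jv_j^2\ge2\lambda_n^2/n$.

(b) We have $\sigma_n(x)\le n^2Q(\varepsilon_n)^2\le\alpha^2n^{-2}$. For large $n$ and $k\le n/2$, the joint density of uniform spacings gives
\[q_k=(n)_k\int_{[0,\varepsilon_n]^k}\Big(1-\sum_is_i\Big)^{n-k}\dd s .\]
In particular $\lambda_n\to c=\alpha/4$. Taking logarithms shows that the integrand equals $\prod_i(1-s_i)^{n-1}$ up to a factor $1+O(k^2/n^2)$, uniformly in $k$ and $s$. By \eqref{eq:binom},
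\[\tau_{n,k}:=\frac{\E(V_n)_k}{\lambda_n^k}=\big(1+O(k^2/n^2)\big)\prod_{j=0}^{k-1}\Big(1-\frac{k-1+j}{n-1}\Big)\Big(1-\frac jn\Big).\]
Hence $n(\tau_{n,k}-1)\to-2k(k-1)$ for each $k$. Also $n|\tau_{n,k}-1|\le Ck^2$ for all $k$, including $k>n/2$, where $\tau_{n,k}=0$. Inclusion--exclusion and dominated convergence now give
\[n\big(\PP(V_n=0)-e^{-\lambda_n}\big)=\sum_{k\ge0}\frac{(-\lambda_n)^k}{k!}\,n(\tau_{n,k}-1)\longrightarrow-2c^2e^{-c}\ne0 .\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:windows}]
Given $J$, replace $Y_i$ by $\arctan Y_i$ if $B_i\in J$, by $-2$ if $B_i$ is to the left of $J$, and by $2$ if it is to the right. The result is a Quarck model, in general with dependent shifts. Its error count is $V_n(J)$ and its profile is at most $\sigma_n$. Theorem~\ref{thm:main} therefore gives the implication from right to left.

Conversely, suppose that the left-hand condition holds and that $\sigma_n(x_n)\ge\eta>0$ along a subsequence. Choose $L$ with $2e^{-L}\le\eta/2$. Let $J_n=\{x:|F_n(x)-F_n(x_n)|\le L/n\}$, where $F_n$ is the distribution function of the blue points. The probability that $x_n$ lies in a gap with an end outside $J_n$ is at most $2e^{-L}$. So $\eta/2\le\E V_n(J_n)\le2L$, and along a further subsequence $V_n(J_n)\tod\Poi(c)$ with $c>0$.

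We show that the tail of $V_n(J_n)$ is too light for this. Fix an integer $r\ge2$, put $\kappa=(2/r!)^{1/r}\le1$, and let $z\ge r!$. Let $N$ be the number of blue points in $J_n$, and form $\lfloor N/r\rfloor$ disjoint blocks of $r$ consecutive points among them. All gaps inside a block can be swaps only if its shifts are strictly decreasing. Given the blue points, this happens independently for each block, with probability at most $1/r!$. Every other block contains a gap that is not a swap. Hence
\[\E z^{V_n(J_n)}\le\E\Big[z^N\Big(\frac1{r!}+\frac1z\Big)^{\lfloor N/r\rfloor}\Big]\le\kappa^{-r}\,\E(\kappa z)^N\le\kappa^{-r}e^{2L\kappa z},\]
since $N$ is binomial with mean at most $2L$. Fatou's lemma yields $e^{c(z-1)}\le\kappa^{-r}e^{2L\kappa z}$. Letting $z\to\infty$ gives $c\le2L\kappa$. Letting $r\to\infty$ gives $c=0$, a contradiction.
\end{proof}

\section{Application to terrain-induced shifts}\label{sec:appli}

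Suppose that objects are placed independently on a fixed terrain, and that the apparent displacement of each is determined by its location and altitude. The pairs $(B_i,Z_i)$ are then i.i.d., but $Z_i$ depends on $B_i$. In simulations on elevation maps with uniform blue points, the authors of \cite{DLMS} observed fewer errors than \eqref{eq:source} predicts. They suggested that the independent model is a worst case. For uniform blue points and a given marginal law of the shifts, this is true of the limiting parameter.

\begin{cor}
Let $\mu$ be uniform on $[0,1]$, let $\E|Z_1|<\infty$, and allow any dependence between $B_1$ and $Z_1$. If $n^2\varepsilon_n\to\alpha\in(0,\infty)$, then $V_n\tod\Poi(c)$ with
\[c=\frac\alpha2\,\E|Z_1-Z_2|-\alpha\int_\R\Var\big(\PP(Z_1\le z\mid B_1)\big)\dd z .\]
In particular $c\le\mathfrak c_\alpha$, with equality if and only if the shifts are independent.
\end{cor}

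\begin{proof}
Here $M\le3$, so Theorem~\ref{thm:critical}(a) gives $c=\frac\alpha2\E\Delta(B_1)$. Let $\Psi_z=\PP(Z_1\le z\mid B_1)$. The identity $|u-v|=\int|\ind_{\{u\le z\}}-\ind_{\{v\le z\}}|\dd z$ gives
\[\E\Delta(B_1)=2\int\E[\Psi_z(1-\Psi_z)]\dd z,\qquad\E|Z_1-Z_2|=2\int\E\Psi_z\,(1-\E\Psi_z)\dd z .\]
The second quantity exceeds the first by $2\int\Var(\Psi_z)\dd z$. By right-continuity in $z$, this vanishes exactly when the law of $Z_1$ given $B_1$ is almost surely constant.
\end{proof}

\section{Discussion}

The error count is close to a Poisson variable as soon as no fixed location is likely to lie in a swap. In the results above, the hypotheses on densities and moments serve to verify this property, to compute the mean and to sharpen the rate.

Integrability cannot be removed from Theorem~\ref{thm:class}(b). Take shifts as in Theorem~\ref{thm:range}(c) and the density $(1-s)x^{-s}$ on $(0,1)$, with $1/2<s<1/(1+\beta)$. Then \eqref{eq:N} fails. Since $\lambda_n$ is monotone in $\varepsilon$, every critical scale is of the form $\varepsilon_n\sim\alpha n^{-1-1/\beta}$, so the limit is nevertheless Poisson at every critical scale.

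For non-integrable independent shifts, Proposition~\ref{prop:windows} gives an exact criterion for the counts in all intervals, but we have not proved one for the total count alone. We have also not described the limits when \eqref{eq:N} fails, or the fluctuations when $\lambda_n$ is of order $n$. Finally, Lemma~\ref{lem:packing} relies on the order of the line, so the two-dimensional problem raised in \cite{DLMS} needs a different argument.

\end{document}
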